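\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\Va}{\mathcal{V}_\alpha}

\title{A Features-First Approach to Linear Separability\\ in Degree-Corrected Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph convolution helps to classify a node only if the node has enough neighbors. Li, Mei and Ma quantified this in the Degree-Corrected Contextual Stochastic Block Model (DC-CSBM): after one convolution, the nodes whose degree parameters exceed an explicit threshold are linearly separable. Their proof establishes uniform concentration of degrees, of neighborhood compositions, and of convolved features. We give a short proof that needs none of these. We expose the features first, place a hyperplane through their weighted centroid, and apply Markov's inequality to one Poisson moment generating function. The threshold and the assumptions are unchanged. When every adjacency entry is Poisson, the proof covers arbitrary degree parameters. When the diagonal is deleted, it covers all nodes with parameter $o(n)$. This qualification is necessary: we show that the original statement is false for loopless graphs if parameters as large as $cn$ are allowed, for any fixed $c>0$.
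\end{abstract}

\section{Introduction}

The accuracy of a Graph Neural Network (GNN) depends on the degree distribution of its input. Li, Mei and Ma~\cite{lmm} observed this in benchmark data and explained it by a theorem about the DC-CSBM, a two-class random graph in which node $i$ carries a Gaussian feature and a weight $\theta_i$ governing its degree. Their Theorem~4.4 says that one graph convolution makes all nodes of sufficiently large weight linearly separable.

However, their proof obtains much more information than separability requires. It exposes the graph first and estimates the degree and the neighborhood composition of every node above the threshold. It then uses Borell's inequality to locate all the convolved features. This order also has trouble with the repeated edges that the Poisson model creates around heavy nodes.

To avoid these steps, we take a \emph{features-first} approach. Separability concerns only signs, so the division by the degree can be ignored. Once the features are fixed, the score of a node is a linear combination of independent Poisson variables, and its moment generating function is explicit. It remains to choose the hyperplane, a task that does not involve the random graph.

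In summary, we make two contributions. The first is an elementary proof of the separability theorem, whose only tail bound is Markov's inequality. The second is a counterexample showing that the one case the proof leaves out, nodes of linear weight in a loopless graph, is a case in which the printed statement can fail. The proof does not depend on the counterexample.

\section{Related Work}

\subsection{Separability in Contextual Block Models}

Baranwal, Fountoulakis and Jagannath~\cite{bfj} proved separability after convolution for Bernoulli edges and equal weights, and the proof in~\cite{lmm} adapts theirs. Liu et al.~\cite{liu} follow the same route for a degree-corrected model of anomaly detection with bounded weights. Wang, Baranwal and Fountoulakis~\cite{wbf} and Chen et al.~\cite{chen} study repeated convolutions with the principal eigenvector removed, using degree and matrix concentration in the equal-weight model. Like these works, we project the features onto a line. Our centering at the weighted centroid is analogous to the eigenvector correction in~\cite{wbf}, although we move the hyperplane and leave the convolution alone.

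\subsection{Techniques for Heterogeneous Weights}

The Poisson degree-corrected block model is due to Karrer and Newman~\cite{kn}. Applying the Chernoff method to the edges at one node is standard in community detection; see Gao, Ma, Zhang and Zhou~\cite{gmzz} for the degree-corrected case. We apply it with projected features in place of class labels. Our rule for setting aside a few dominant weights is a version of the critical-index argument for linear threshold functions~\cite{servedio}.

\section{Theoretical Analysis of Separability}

\subsection{Notations and Model}

\paragraph{The Graph Data.}
The labels $\epsilon_1,\dots,\epsilon_n$ are independent $\mathrm{Ber}(1/2)$ variables, and $C_k=\{i:\epsilon_i=k\}$. The weights $\theta_i\in(0,n]$ satisfy $\sum_{i\in C_k}\theta_i=|C_k|$ for $k=0,1$. Let $p,q\in(0,1]$ be the edge probabilities, and let $\bmu,\bnu$ lie in the unit ball of $\mathbb{R}^d$. Given the labels and weights, the features and the entries $A_{ij}=A_{ji}$ are independent, with
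\[
\bx_j=\bmu+\epsilon_j(\bnu-\bmu)+\frac{\bg_j}{\sqrt d},\quad \bg_j\sim\mathcal N(\mathbf 0,\mathbf I),
\qquad
A_{ij}\sim\begin{cases}\mathrm{Poi}(\theta_i\theta_jp),&\epsilon_i=\epsilon_j,\\ \mathrm{Poi}(\theta_i\theta_jq),&\epsilon_i\ne\epsilon_j.\end{cases}
\]

\paragraph{The Diagonal.}
In the \emph{full model}, the Poisson rule also applies to $i=j$. In the \emph{loopless model}, $A_{ii}=0$. The definition in~\cite{lmm} forbids self-loops. The proof there, however, takes the expected number of edges at $i$ to be proportional to $\theta_i$ within each class, as it is in the full model. We treat both models together.

\paragraph{Graph Convolution.}
Put $\tilde{\mathbf A}=\mathbf A+\mathbf I$ and $D_{ii}=\sum_j\tilde A_{ij}$. The convolved feature of node $i$ is $\tilde\bx_i=D_{ii}^{-1}\sum_j\tilde A_{ij}\bx_j$.

\subsection{Linear Separability After One Convolution}

Write $s_i=2\epsilon_i-1$. An affine function $f$ \emph{separates} a set $U$ of nodes if $s_if(\tilde\bx_i)>0$ for all $i\in U$. If a nonconstant such $f$ exists, then $\{\tilde\bx_i:i\in U\}$ is \emph{linearly separable}. For $\alpha\in(0,n]$, let $\Va=\{i:\theta_i\ge\alpha\}$. Limits are taken as $d\to\infty$, under the two assumptions of~\cite{lmm}.

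\begin{assumption}[Graph Size]\label{as:n}
$\omega(d\log d)\le n\le O(\mathrm{poly}(d))$.
\end{assumption}

\begin{assumption}[Edge Probabilities]\label{as:pq}
$p,q=\omega(\log^2(n)/n)$ and $\Gamma:=\frac{p-q}{p+q}=\Omega(1)$.
\end{assumption}

\begin{theorem}[Linear Separability of $\Va$]\label{thm:main}
Let Assumptions~\ref{as:n} and~\ref{as:pq} hold, and let
\begin{equation}\label{eq:alpha}
\alpha=\omega\left(\max\left(\frac1{\log n},\ \frac{\log n}{dn(p+q)\|\bmu-\bnu\|^2}\right)\right).
\end{equation}
\begin{enumerate}
\item[(a)] In the full model, for arbitrary weights,
\[
\Prob\big(\{\tilde\bx_i:i\in\Va\}\text{ is linearly separable}\big)=1-o_d(1).
\]
\item[(b)] In the loopless model, the same holds if $\max_i\theta_i=o(n)$. More generally, for arbitrary weights and any $\beta=o(n)$, it holds with $\{i\in\Va:\theta_i\le\beta\}$ in place of $\Va$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Theorem~4.4 of~\cite{lmm} has no $o(n)$ condition. The next result, proved in Appendix~\ref{app:counter}, shows that its loopless version is false without one, and that $o(n)$ cannot be relaxed to any fixed multiple of $n$.

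\begin{proposition}[Failure at Linear Weights]\label{prop:counter}
For every $c>0$, there are parameters satisfying Assumptions~\ref{as:n} and~\ref{as:pq}, condition~\eqref{eq:alpha}, and $\max_i\theta_i\le cn$, for which the loopless model has
\[
\Prob\big(\{\tilde\bx_i:i\in\Va\}\text{ is linearly separable}\big)=o_d(1).
\]
\end{proposition}

\begin{remark}
The proof uses the law of an edge of mean $\lambda$ only through the bound $\E e^{tA_{ij}}\le\exp(\lambda(e^t-1))$, which Bernoulli edges also satisfy. Taking $\theta_i=\alpha=1$ therefore recovers the separability assertion of~\cite[Theorem~1(2)]{bfj}.
\end{remark}

\subsection{Implications on the Original Analysis}\label{sec:implications}

Heavy nodes affect the argument of~\cite{lmm} in two places.
\begin{enumerate}
\item \emph{The missing diagonal.} In the loopless model, node $i$ expects $p\theta_i(|C_{\epsilon_i}|-\theta_i)$ edges within its class. The estimate $(1+o(1))np\theta_i/2$ used in~\cite[Lemma~C.4]{lmm} thus already requires $\theta_i=o(n)$. Part~(b) omits at most $n/\beta$ nodes, a number that may grow as slowly as we like, so the qualitative conclusions of~\cite{lmm} are unaffected.

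\item \emph{Repeated edges.} Given $\mathbf A$, the variance of $\tilde\bx_i$ in a fixed direction is $\sum_j\tilde A_{ij}^2/(dD_{ii}^2)$. This can far exceed the value $1/(dD_{ii})$ used in~\cite[Lemma~C.6]{lmm}. For example, let $p=\alpha=1/2$, $q=1/4$ and $\|\bmu-\bnu\|=n^{-1/3}/\sqrt d$. Give one node weight $n^{3/4}$ and the others weight $1+o(1)$. A typical node then inherits noise of order $n^{-1/4}/\sqrt d$ from the heavy node. The perpendicular bisector of $\bmu$ and $\bnu$, which is the hyperplane used in~\cite{lmm}, misclassifies it with probability tending to $1/2$. Our hyperplane depends on the features, and Theorem~\ref{thm:main} covers this example.
\end{enumerate}

\section{Conclusion}

Exposing the features before the edges reduces separability in the DC-CSBM to one exponential moment and a few Gaussian moments. The argument keeps the original threshold and handles repeated edges. It loses only the nodes of linear weight in loopless graphs, for which the conclusion can be false.

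\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Proof Sketch.}
Lemma~\ref{lem:edges} bounds the probability that a given hyperplane fails, in terms of a signal $T$ and a size $W$ computed from the features. Lemma~\ref{lem:features} supplies a hyperplane with large $T$ and small $W$. The theorem follows by substitution.

\paragraph{Novelty of the Proof.}
Unlike~\cite{bfj,lmm}, we estimate no degree, neighborhood proportion or convolved feature. The randomness of the graph enters in a single display,~\eqref{eq:mgf}.

\medskip
The event $\kappa:=|C_1|/n\in[1/3,2/3]$ has probability $1-O(1/n)$, since $\E(\kappa-1/2)^2=1/(4n)$. Fix such labels, together with the weights; all bounds below are uniform in this choice. Put
\[
\rho=\min\big(1,\ \tfrac12\sqrt d\,\|\bnu-\bmu\|\big).
\]
Then
\begin{equation}\label{eq:snr}
\alpha n(p+q)\rho^2=\omega(\log n).
\end{equation}
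For $\rho=1$, this follows from Assumption~\ref{as:pq} and the first term of~\eqref{eq:alpha}. For $\rho<1$, it follows from the second term. To an affine function $f$ we associate
\[
y_j=f(\bx_j),\qquad T=\sum_{j\in C_1}\theta_jy_j,\qquad W=\sum_{j=1}^n(1+\theta_j)e^{|y_j|}.
\]
We call $f$ \emph{centered} if $\sum_j\theta_jy_j=0$.

\begin{lemma}[Randomness of the Edges]\label{lem:edges}
Fix the features, a centered $f$ with $T>0$, and a set $U\subseteq\Va$. In the loopless model, assume also that $\theta_i|y_i|\le\Gamma T/2$ for all $i\in U$. Then
\[
\Prob(f\text{ does not separate }U)\le W\exp\left(-\frac{\alpha(p+q)\Gamma^2T^2}{16W}\right).
\]
\end{lemma}

\begin{proof}
Let $i\in U$ and $\lambda_{ij}=\E A_{ij}\le(p+q)\theta_i\theta_j$. Since $f$ is affine, $D_{ii}f(\tilde\bx_i)$ equals $S_i:=y_i+\sum_jA_{ij}y_j$. Centering gives $\sum_{j\in C_0}\theta_jy_j=-T$, so in the full model $s_i\sum_j\lambda_{ij}y_j=\theta_i(p-q)T$. Deleting the diagonal changes this sum by at most $p\theta_i^2|y_i|\le\theta_i(p-q)T/2$. In both models, therefore,
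\[
s_i\sum_j\lambda_{ij}y_j\ge\theta_i(p+q)\Gamma T/2 .
\]
Let $t=\Gamma T/(4W)$, which lies in $(0,1]$ because $T\le W$. The exponential series gives $e^{ty}-1\le ty+t^2e^{|y|}$ for all real $y$. Hence
\begin{equation}\label{eq:mgf}
\begin{aligned}
\Prob(s_iS_i\le0)\le\E e^{-ts_iS_i}
&=\exp\Big(-ts_iy_i+\sum_j\lambda_{ij}\big(e^{-ts_iy_j}-1\big)\Big)\\
&\le e^{|y_i|}\exp\Big(\theta_i(p+q)\big(-t\Gamma T/2+t^2W\big)\Big)\\
&=e^{|y_i|}\exp\Big(-\frac{\theta_i(p+q)\Gamma^2T^2}{16W}\Big).
\end{aligned}
\end{equation}
Sum over $i\in U$, using $\theta_i\ge\alpha$ and $\sum_ie^{|y_i|}\le W$.
\end{proof}

Heavy nodes can prevent $T$ from concentrating. We only need it to stay away from zero, since we may replace $f$ by $-f$. The following standard estimate is enough.

\begin{lemma}[Gaussian Small Balls]\label{lem:ball}
Let $Z\sim\mathcal N(a,b^2)$ with $b>0$, and let $r=\sqrt{a^2+b^2}$. Then $\Prob(|Z|\le\eta r)\le2\eta$ for $0<\eta\le1/2$.
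\end{lemma}

\begin{proof}
As $e^s\ge1+s$, the density of $Z$ at $x$ is at most $\big(2\pi(b^2+(x-a)^2)\big)^{-1/2}$. For $|x|\le r/2$, the triangle inequality gives $\sqrt{b^2+(x-a)^2}\ge r/2$, so the density is at most $1/r$.
\end{proof}

\begin{lemma}[Randomness of the Features]\label{lem:features}
Fix $\delta\in(0,1/10)$ and $\beta=o(n)$. For large $d$, with probability at least $1-100\delta$ over the features, there is a centered $f$ such that
\[
\text{(i) } W\le n/\delta,\qquad
\text{(ii) } T\ge\delta n\rho,\qquad
\text{(iii) } \theta_i|y_i|\le\Gamma T/2\ \text{ whenever }\theta_i\le\beta.
\]
\end{lemma}

\begin{proof}
\emph{Choice of $f$.} We project in a direction orthogonal to the noise of a small set $H$ of heavy nodes. This is needed only for (iii); in the full model one can take $H=\emptyset$. Write
\[
R^2=n^2\rho^2+\sum_{j\notin H}\theta_j^2 .
\]
Start from $H=\emptyset$, and while some $j\notin H$ has $\theta_j^2>R^2/\log n$, add it to $H$ and update $R$. Each step multiplies $R^2$ by at most $1-1/\log n$. Initially $R^2\le2n^2$, and always $R^2\ge n^2\rho^2\ge1$, by~\eqref{eq:snr} and $\alpha(p+q)\le2n$. So the process stops with $|H|\le\log n\cdot\log(2n^2)=o(d)$.

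By rotation invariance, the projection of $\bnu-\bmu$ onto the span of $(\bg_h)_{h\in H}$ has expected squared length $\|\bnu-\bmu\|^2|H|/d$. With probability $1-o(1)$, its component in the orthogonal complement thus has length at least $\|\bnu-\bmu\|/2\ge\rho/\sqrt d$. Condition on such $(\bg_h)_{h\in H}$. The complement has dimension at least two, so we can fix a unit vector $\bu$ in it with $\sqrt d\,\langle\bu,\bnu-\bmu\rangle=\rho$. Then
\[
z_j:=\sqrt d\,\langle\bu,\bx_j-\bmu\rangle=\rho\epsilon_j+\zeta_j,
\]
where the $\zeta_j=\langle\bu,\bg_j\rangle$ vanish on $H$ and are independent standard normals off $H$. Let $\bar z=\frac1n\sum_j\theta_jz_j$ and $f(\bx)=\sqrt d\,\langle\bu,\bx-\bmu\rangle-\bar z$. This $f$ is centered, and $y_j=z_j-\bar z$.

\emph{Proof of (i).} Since $\bar z$ is a convex combination of the $z_j$, each $y_j$ is Gaussian with mean in $[-1,1]$ and standard deviation at most $2$. Hence $\E e^{|y_j|}\le2e^3$ and $\E W\le4e^3n<81n$. So $\Prob(W>n/\delta)\le81\delta$.

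\emph{Proof of (ii).} The variable $T=\sum_j\theta_j(\epsilon_j-\kappa)z_j$ is Gaussian. Its mean is $\kappa(1-\kappa)n\rho\ge\frac29n\rho$, and its variance is at least $\frac19\sum_{j\notin H}\theta_j^2>0$. Thus $\E T^2\ge R^2/25$. By Lemma~\ref{lem:ball}, with probability at least $1-10\delta$,
\[
|T|\ge\delta R\ge\delta n\rho .
\]

\emph{Proof of (iii).} If $\theta_i\le\beta$, then $\theta_i|y_i|\le M:=\beta(\rho+|\bar z|)+\max_j\theta_j|\zeta_j|$. We have $\rho\le R/n$ and $\E\bar z^2\le R^2/n^2$. By the choice of $H$, also $\E\sum_j\theta_j^4\zeta_j^4\le3R^4/\log n$. Therefore
\[
\E M\le\big(2\beta/n+(3/\log n)^{1/4}\big)R=o(R),
\]
and $M\le\Gamma\delta R/2$ with probability $1-o(1)$.

All these events hold together with probability at least $1-91\delta-o(1)$. Replacing $f$ by $-f$ if $T<0$ then gives (i)--(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case (a), let $U=\Va$; property (iii) is not needed. In case (b), let $U=\{i\in\Va:\theta_i\le\beta\}$. Fix $\delta\in(0,1/10)$, and apply Lemma~\ref{lem:edges} to the function given by Lemma~\ref{lem:features}. The probability that $\{\tilde\bx_i:i\in U\}$ is not linearly separable is at most
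\[
100\delta+\frac n\delta\exp\left(-\frac{\delta^3\Gamma^2}{16}\,\alpha n(p+q)\rho^2\right),
\]
which is $100\delta+o(1)$ by~\eqref{eq:snr}. Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\paragraph{Proof Sketch.}
A node of linear weight that cannot link to itself misses a constant fraction of its own class. This can push its convolved feature past those of the other class. We use this effect to trap many nodes of $C_0$ between two points in the convex hull of the convolved features of $C_1$. A net argument, as in the non-separability proofs of~\cite{bfj}, then rules out every hyperplane. Below, $O_P$ and $o_P$ denote orders in probability.

\begin{proof}
\emph{Parameters.} Fix an integer $k\ge1/c$ and put $\gamma=1+1/(2k)$. Take
\[
n=d^7,\qquad\Lambda=\log^3n,\qquad q=\Lambda/n,\qquad p=\gamma q,\qquad\bmu=\mathbf 0,\qquad\|\bnu\|=1,\qquad\alpha=1 .
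\]
Both assumptions and~\eqref{eq:alpha} hold. With probability $1-o(1)$, both class sizes are within $n^{2/3}$ of $n/2$. We condition on such labels; for other labels, set all weights to $1$.

Give every node of $C_0$ weight $1$. In $C_1$, choose a set $K$ of $k$ nodes and one further node $w$. Give $w$ weight $d^2$, and give the other nodes of $C_1\setminus K$ weight $1/n$. The nodes of $K$ share the remaining weight equally, so each has weight $\theta_*=(1+o(1))n/(2k)$. For large $d$, we have $\max_i\theta_i\le cn$ and $\Va=C_0\cup K\cup\{w\}$. Put
\[
\mathbf m=\frac1k\sum_{h\in K}\bx_h,\qquad
t_-=\frac{\gamma(1-1/k)}{1+\gamma(1-1/k)},\qquad
t_0=\frac1{1+\gamma},\qquad
t_+=\frac\gamma{1+\gamma}.
\]
Since $\gamma(1-1/k)<1/\gamma<\gamma$, we have $t_-<t_0<t_+$.

\emph{Two points from $C_1$.} For $B=K$ or $B=\{w\}$, let
\[
a_j=\sum_{i\in B}\tilde A_{ij},\qquad
N=\Lambda\sum_{i\in B}\theta_i\ge d^2,\qquad
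\mathbf c_B=\frac{\sum_{i\in B}D_{ii}\tilde\bx_i}{\sum_{i\in B}D_{ii}}=\frac{\sum_ja_j\bx_j}{\sum_ja_j}.
\]
We split the last two sums into three parts.
\begin{itemize}
\item For $j\in C_0$, the $a_j$ are independent $\mathrm{Poi}(N/n)$ variables, with sum $(1/2+o_P(1))N$. Also, $\E\|\sum_{j\in C_0}a_j\bx_j\|^2=\sum_{j\in C_0}\E a_j^2\le N+N^2/n\le2N^2/d^2$.
\item For $j\in C_1\setminus K$, the $a_j$ have total mean at most $1+\gamma N(d^2+1)/n=O(N/d)$. Since $\E\|\bx_j\|\le2$, these nodes contribute $O_P(N/d)$ to both sums.
\item For $j\in K$, the $a_j$ have a common mean $\bar a$ and variance $O(N)$. These nodes contribute $k\bar a\,\mathbf m+O_P(\sqrt N)$ to the numerator and $k\bar a+O_P(\sqrt N)$ to the denominator. If $B=K$, then $\bar a=1+(k-1)p\theta_*^2$ and $k\bar a/N\to\gamma(1-1/k)/2$. If $B=\{w\}$, then $\bar a=pd^2\theta_*$ and $k\bar a/N\to\gamma/2$.
\end{itemize}
Set $t_B=k\bar a/\sum_ja_j$. Then $t_K\to t_-$ and $t_{\{w\}}\to t_+$ in probability. As $\sqrt N\le N/d$, we also have $\mathbf c_B=t_B\mathbf m+O_P(1/d)$. So, with probability $1-o(1)$,
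\begin{equation}\label{eq:line}
\|\mathbf c_B-t_B\mathbf m\|\le d^{-2/3}\qquad\text{for both choices of }B.
\end{equation}

\emph{Many points from $C_0$.} Fix a set $Q\subseteq C_0$ of $d^3$ nodes. The probability that a node of $Q$ has a neighbor in $C_1\setminus K$ is at most $d^3q(d^2+1)=o(1)$. The probability that two nodes of $Q$ are adjacent or share a neighbor in $C_0$ is at most $d^6(p+np^2)=o(1)$.

Call $i\in Q$ \emph{good} if $A_{ih}=\lfloor q\theta_*\rfloor$ for all $h\in K$, and the number of edges from $i$ to $C_0\setminus Q$ is within $\Lambda^{2/3}$ of its mean, which is $(\gamma/2+o(1))\Lambda$. These events are independent over $i$. Each has probability $\Omega(\Lambda^{-k/2})$, by Stirling's formula and Chebyshev's inequality. Hence, with probability $1-o(1)$, there is a set $L$ of $d^2$ good nodes.

Condition on a graph with such a set $L$ in which neither of the two rare events above occurs. The closed neighborhoods of the nodes of $L$ are disjoint within $C_0$, so
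\[
\tilde\bx_i=t_i\mathbf m+\sigma_i\mathbf G_i\qquad(i\in L),
\]
where the $\mathbf G_i$ are independent standard Gaussian vectors. Here $t_i=k\lfloor q\theta_*\rfloor/D_{ii}\to t_0$ uniformly, and $\sigma_i\ge1/(D_{ii}\sqrt d)\ge1/(2\Lambda\sqrt d)$.

The unit sphere has a $d^{-2}$-net of at most $(3d^2)^d$ points~\cite[Corollary~4.2.13]{vershynin}. The probability that some net point $\bv$ has $\max_{i\in L}\langle\bv,\mathbf G_i\rangle\le2$ is at most $(3d^2)^d\Phi(2)^{d^2}=o(1)$, where $\Phi$ is the standard normal distribution function. Moreover, $\Prob(\max_{i\in L}\|\mathbf G_i\|>d^2)\le d^2\cdot d/d^4=o(1)$. So, with probability $1-o(1)$,
\begin{equation}\label{eq:surround}
\max_{i\in L}\langle\bv,\mathbf G_i\rangle\ge1\qquad\text{for every unit vector }\bv.
\end{equation}

\emph{No hyperplane separates.} With probability $1-o(1)$, both~\eqref{eq:line} and~\eqref{eq:surround} hold, and $t_K<t_i<t_{\{w\}}$ for all $i\in L$. On this event, suppose that $f=\langle\bv,\cdot\rangle+b$ separates $\Va$, with $\|\bv\|=1$. By convexity $f(\mathbf c_B)>0$, so $f(t_B\mathbf m)>-d^{-2/3}$ for both choices of $B$. It follows that $f(t_i\mathbf m)>-d^{-2/3}$ for all $i\in L$. By~\eqref{eq:surround}, some $i\in L$ then satisfies
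\[
f(\tilde\bx_i)>\frac1{2\Lambda\sqrt d}-d^{-2/3}>0
\]
for large $d$. This contradicts $i\in C_0$.
\end{proof}

\end{document}
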